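# Ratio tests for change point detection with arbitrary weights and no trimming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Horváth, Horváth and Hušková found the null limits of three ratios of CUSUM functionals when a fixed fraction of the candidate change points is removed at each end of the sample. We prove that the Brownian approximation is valid uniformly over all boundaries, and hence over all weights, as soon as the number of removed points tends to infinity. The errors need only be stationary and ergodic with finite variance and satisfy Hannan's condition. Without any trimming, we characterize the weights that give a finite limit. This proves the conjecture of those authors for all of their error models, while a stationary counterexample shows that the functional central limit theorem alone does not imply it. The standardized ratio has an explicit limit law, and its two-sided version detects early and late changes at the optimal rate.

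## 1. Introduction

A test for a change in the mean of a time series must allow for the unknown scale of the partial sums. Ratio tests cancel this scale instead of estimating it. The price is a random denominator, which is hard to control when it is computed from a short part of the sample.

We work with the model $X_k=\mu_k+\epsilon_k$, $1\le k\le n$, where $E\epsilon_k=0$. We test
$$H_0:\ \mu_1=\dots=\mu_n$$
against
$$H_A:\ \mu_1=\dots=\mu_{k^*}\ne\mu_{k^*+1}=\dots=\mu_n\quad\text{for some }1\le k^*<n,$$
and write $\Delta_n$ for the size of the change. For bounded measurable $x$ on $[0,1]$ let
$$F_1(x)=\sup|x|,\qquad F_2(x)=\sup x-\inf x,\qquad F_3(x)=\Big(\int_0^1x^2-\Big(\int_0^1x\Big)^2\Big)^{1/2}.$$
For an interval of integers $J=(s,s+m]$ with sample mean $\bar X_J$, let $Y_i(J)$ be the value of $F_i$ at the CUSUM process
$$u\mapsto m^{-1/2}\sum_{s<t\le s+mu}(X_t-\bar X_J).$$
The standardized ratios are
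$$R_{n,i}(k)=\frac{Y_i((0,k])}{Y_i((k,n])},\qquad 1\le k<n,\quad i=1,2,3 .$$
Note that $Y_i(J)=0$ if and only if the observations in $J$ are all equal. We set $R_{n,i}(k)=0$ if its denominator vanishes, and we omit from all maxima those $k$ with $R_{n,i}(k)=0$.

For a Wiener process $W$ and a real interval $J$, define $Y_i^W(J)$ in the same way from $m^{-1/2}\{W(s+mu)-W(s)-u(W(s+m)-W(s))\}$. Put $R_i(t)=Y_i^W((0,t])/Y_i^W((t,1])$.

The statistics of Horváth, Horváth and Hušková [8] are the maxima over $n\delta\le k\le n-n\delta$ of
$$\Big(\frac k{n-k}\Big)^{1/2}R_{n,1}(k),\qquad \Big(\frac k{n-k}\Big)^{1/2}R_{n,2}(k),\qquad \Big(\frac k{n-k}\Big)^{2}R_{n,3}^2(k)$$
(see Remark 1.1 for an immaterial difference). Their main result, Theorem 1.1, gives the limits of these maxima for fixed $\delta>0$, provided that
$$n^{-1/2}\sum_{1\le k\le nt}\epsilon_k\xrightarrow{\mathcal D[0,1]}\sigma W(t)\quad\text{with some }\sigma>0.\tag{1.1}$$
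In their Remark 1.1 they conjecture that a weight makes trimming unnecessary. In our notation the conjecture is that, for $\nu>1/2$,
$$V_n(\nu):=\max_{1\le k<n}\Big(\frac kn\Big)^{1/2}\Big(1-\frac kn\Big)^{\nu-1/2}R_{n,1}(k)\xrightarrow{\mathcal D}\sup_{0<t<1}t^{1/2}(1-t)^{\nu-1/2}R_1(t).\tag{1.2}$$

Ratio tests originate with Kim [11], and robust versions were studied by Peštová and Pešta [15]. Shao and Zhang [16] and Pešta and Wendler [14] use denominators that add contributions from both subsamples. Such a denominator always involves at least half of the data, and [14] needs no trimming. Heinrichs and Mies [7] construct self-normalizers for nonstationary errors. The closest treatment of small denominators that we know is by Kutta and Shao [12], who obtain a weighted limit theorem for self-normalized confidence sequences, assuming more than four moments. For weighted, Darling–Erdős and Rényi type versions of the ordinary CUSUM, see Csörgő and Horváth [2] and Horváth, Miller and Rice [9]. We have not found a proof of (1.2) in the literature.

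Our assumption is that of Hannan [6]. Let $\{\zeta_t,t\in\mathbb Z\}$ be stationary and ergodic, $\mathcal F_t=\sigma(\zeta_s,s\le t)$ and $P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. We suppose that $\epsilon_t$ is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\dots)$ and
$$E\epsilon_0^2<\infty,\quad E(\epsilon_0|\mathcal F_{-\infty})=0,\quad\sum_{l\ge0}\|P_0\epsilon_l\|_2<\infty,\quad\sigma:=\Big\|\sum_{l\ge0}P_0\epsilon_l\Big\|_2>0.\tag{1.3}$$
This is a standard sufficient condition for (1.1). It requires no higher moments and no rate of convergence of the series. In what follows, $i\in\{1,2,3\}$ is arbitrary.

**Theorem 1.1.** *If $H_0$ and (1.3) hold and $r_n\to\infty$, then*
$$\sup\Big|P\{\alpha_k\le R_{n,i}(k)\le\beta_k,\ r_n\le k\le n-r_n\}-P\{\alpha_k\le R_i(k/n)\le\beta_k,\ r_n\le k\le n-r_n\}\Big|\to0,$$
*where the supremum is over all choices of $0\le\alpha_k\le\beta_k\le\infty$ with finite $\alpha_k$.*

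Thus Brownian critical values are valid for any nonrandom weights, which may be irregular and depend on $n$. In particular, they are valid for the three statistics displayed above with $\delta=\delta_n$ whenever $n\delta_n\to\infty$. The condition $r_n\to\infty$ cannot be dropped. For independent random signs and fixed $r$, we have $P\{R_{n,i}(r)=0\}\ge2^{1-r}$, whereas $R_i(r/n)>0$ a.s.

Next we remove the trimming altogether. For continuous $w:(0,1)\to[0,\infty)$ put
$$w_j=\max\{w(t):2^{-j-1}\le\min(t,1-t)\le2^{-j}\},\qquad j\ge1.$$

**Theorem 1.2.** *Assume $H_0$ and (1.3). If*
$$\sum_{j\ge1}\exp(-c/w_j^2)<\infty\quad\text{for some }c>0,\tag{1.4}$$
*then*
$$\max_{1\le k<n}w(k/n)R_{n,i}(k)\xrightarrow{\mathcal D}\sup_{0<t<1}w(t)R_i(t),$$
*and the limit is finite a.s. If (1.4) fails, the maximum tends to infinity in probability. In particular, (1.2) holds for every $\nu>1/2$.*

Condition (1.4) holds if $w(t)\{\log\log(1/(t(1-t)))\}^{1/2}$ is bounded. It fails if this function tends to infinity at either endpoint.

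The weight $w=1$ therefore needs a normalization. Let $\xi_i=F_i(W^\circ)$, where $W^\circ$ is a Brownian bridge, and let
$$(\kappa_1,\kappa_2,\kappa_3)=\Big(\frac\pi{\sqrt8},\frac\pi{\sqrt2},\frac1{\sqrt8}\Big),\qquad(\lambda_1,\lambda_2,\lambda_3)=\Big(\frac1{\sqrt2},\frac1{\sqrt2},\frac1{\pi\sqrt2}\Big).$$
Define
$$T_{n,i}=(\log\log n)^{-1/2}\max_{1\le k<n}\max\{R_{n,i}(k),1/R_{n,i}(k)\}.$$

**Theorem 1.3.** *If $H_0$ and (1.3) hold, then both $T_{n,i}$ and $(\log\log n)^{-1/2}\max_{1\le k<n}R_{n,i}(k)$ converge in distribution to $\max(\xi_i/\kappa_i,\lambda_i/\xi_i)$.*

For $i=1$ and $i=3$ the limit has the distribution function $\{G(\pi x/\sqrt8)-G(1/(x\sqrt2))\}_+$, $x>0$, where $G$ is Kolmogorov's distribution function.

**Theorem 1.4.** *If $H_A$ and (1.3) hold and $\min(k^*,n-k^*)\Delta_n^2/\log\log n\to\infty$, then $T_{n,i}\xrightarrow{P}\infty$.*

As a rate that is uniform in $k^*$, the order $\log\log n$ cannot be improved by any test, even for independent normal errors with known variance (cf. Verzelen et al. [19]).

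Our last result shows that (1.3) cannot be weakened to stationarity and (1.1) in Theorem 1.2.

**Theorem 1.5.** *There is a strictly stationary centered sequence $\{\epsilon_k\}$, with all moments finite and satisfying (1.1), such that under $H_0$ we have $V_n(\nu)\xrightarrow{P}\infty$ along a subsequence, for every $\nu>0$.*

**Remark 1.1.** For $i=1$ the maximum in the denominator in [8] contains one more term, $|X_k-\bar X_{(k,n]}|$. This does not affect (1.2) under (1.3). The extra term can only decrease the ratios that we retain. It is uniformly $o_P(n^{1/2})$, so it does not change the limit on any $[\delta,1-\delta]$. The ratios that we omit because of a zero denominator have $n-k=O_P(1)$ and, where defined, contribute $O_P(n^{1/2-\nu})$. The proof of Theorem 1.5 also covers both versions.

**Remark 1.2.** The smallest denominators computed from $m$ observations have order $(m/\log\log m)^{1/2}$, as in Chung's law [1], which Jain and Pruitt [10] extended to i.i.d. variables with finite variance. The strong approximation available under (1.3), due to Cuny [3], has error $o((m\log\log m)^{1/2})$, which is too large for this purpose. We instead prove two extremal estimates with exact constants, uniformly over the choice of scales (Propositions 3.1 and 3.2). Summing martingale maximal inequalities over the projections is an idea taken from [3]. Our reduction to boundedly many scales is analogous to the sparsification of Gaussian suprema by De et al. [4].

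## 2. Applications

Both error models of [8] satisfy (1.3) under the conditions imposed there. Let $\zeta_t$ be i.i.d. with $E\zeta_0=0$ and $0<E\zeta_0^2<\infty$.

For the linear process $\epsilon_t=\sum_{l\ge0}c_l\zeta_{t-l}$ we have $P_0\epsilon_l=c_l\zeta_0$. Hence (1.3) says exactly that $\sum|c_l|<\infty$ and $\sum c_l\ne0$.

The stationary GARCH(1,1) sequence $\epsilon_t=\zeta_th_t$, $h_t^2=\omega+\alpha\epsilon_{t-1}^2+\beta h_{t-1}^2$, with $\omega>0$, $\alpha,\beta\ge0$ and $\alpha E\zeta_0^2+\beta<1$, consists of square integrable martingale differences. Thus $P_0\epsilon_l=0$ for $l\ge1$, and (1.3) holds. More generally, (1.3) covers centered causal Bernoulli shifts with summable $L^2$ physical dependence coefficients and positive long run variance (Wu [20]).

To carry out a test with weights $w_{n,k}\ge0$, one can use the quantiles of $\max_{r_n\le k\le n-r_n}w_{n,k}R_i(k/n)$. Since Theorem 1.1 also applies to independent standard normal errors, one may equally simulate the statistic itself from such errors. We do not obtain a rate of convergence. The normalization in Theorem 1.3 grows very slowly, so we would use simulated quantiles in practice.

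## 3. Proofs

We fix $i$ and drop it from the notation. Except in the last proof, we assume (1.3) and, without loss of generality, $\sigma=1$. Under $H_0$ we take $X_t=\epsilon_t$ for all $t\in\mathbb Z$. The letters $C,c$ denote positive constants, $\|\cdot\|$ is the supremum norm, and $|h|_H^2=\int_0^1h'(u)^2du$ for absolutely continuous $h$ with $h(0)=0$. The Gaussian tools that we use (Anderson's inequality, Dudley's bound, concentration, isoperimetry and the Cameron–Martin formula) can be found in Lifshits [13].

For a sequence $e$ and $J=(s,s+m]$ write
$$S_J^e(u)=m^{-1/2}\sum_{s<t\le s+mu}e_t,\qquad S_J=S_J^\epsilon.$$
Define the seminorms
$$\Phi(x)=F(u\mapsto x(u)-ux(1)),\qquad\Psi(x)=\inf_{a,b}F(u\mapsto x(u)-a-bu).$$
Both are at most $4\|x\|$, and
$$|Y(J)-\Phi(S_J)|\le2|S_J(1)|/|J|.\tag{3.1}$$
Throughout, $I_m$ stands either for $(0,m]$ for all $m$, or for $(-m,0]$ for all $m$. By stationarity, the second choice describes the right end of the sample.

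**Lemma 3.1.** *We have $\sup_{|h|_H\le1}\Phi(h)=\lambda/\sqrt2$ and*
$$\lim_{x\to0}x^2\log P\{\xi\le x\}=-\kappa^2,\qquad\lim_{x\to\infty}x^{-2}\log P\{\xi>x\}=-\lambda^{-2}.\tag{3.2}$$
*Moreover, as $s\to\infty$,*
$$E\exp\{-s\min(\Psi^2(W),1)\}\le\exp\{-(2\kappa+o(1))\sqrt s\}.\tag{3.3}$$

*Proof.* The first assertion is the Cauchy–Schwarz inequality for $i=1,2$ and Wirtinger's inequality for $i=3$. The formulas of Kolmogorov, Kuiper and Watson (cf. [17]) state that
$$P\{\xi_1\le x\}=\sum_{k\in\mathbb Z}(-1)^ke^{-2k^2x^2},\qquad P\{\xi_2\le x\}=\sum_{k\in\mathbb Z}(1-4k^2x^2)e^{-2k^2x^2},\qquad\xi_3\overset{\mathcal D}=\xi_1/\pi.$$
They give (3.2), after Poisson summation in the case $x\to0$.

Let $x$ be small. If $\|W^\circ\|\le x^{-2}$, the infimum defining $\Psi(W^\circ)$ can be restricted to $|a|,|b|\le Cx^{-2}$. A grid of mesh $x^2$ and Anderson's inequality give
$$P\{\Psi(W)\le x\}\le2e^{-2/x^4}+Cx^{-8}P\{\xi\le x+Cx^2\}.$$
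So for $\kappa'<\kappa$ we have $P\{\Psi^2(W)\le y\}\le C(\kappa')e^{-\kappa'^2/y}$ on $(0,1]$. The left side of (3.3) equals $e^{-s}+\int_0^1se^{-sy}P\{\Psi^2(W)\le y\}dy$. Since $sy+\kappa'^2/y\ge2\kappa'\sqrt s$, (3.3) follows. □

**Decomposition and embedding.** Put $e_t^{(l)}=P_{t-l}\epsilon_t$ and $\theta_l=\|e_0^{(l)}\|_2$. Each $e^{(l)}$ is a stationary martingale difference sequence, and $\epsilon_t=\sum_{l\ge0}e_t^{(l)}$. Let
$$d_t^{(p)}=\sum_{l\le p}e^{(l)}_{t+l},\qquad d_t=\sum_{l\ge0}e^{(l)}_{t+l},\qquad g_t=\sum_{l\le p}(e^{(l)}_{t+1}+\dots+e^{(l)}_{t+l}).$$
Then $Ed_0^2=1$, and we have a decomposition of Gordin's type [5]:
$$\epsilon_t=d_t^{(p)}+(g_{t-1}-g_t)+\sum_{l>p}e_t^{(l)}=d_t+(g_{t-1}-g_t)+z_t.\tag{3.4}$$
Here $z$ is a sum of stationary martingale difference sequences whose $L^2$ norms add up to at most $2\sum_{l>p}\theta_l$. By Doob's inequality,
$$\Big\|\max_{0\le t\le p}|g_t|\Big\|_2\le C\sqrt p,\quad\text{with $C$ independent of $p$}.\tag{3.5}$$

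We use a stationary form of the Skorokhod–Strassen embedding [18]. Let $e$ be any of our martingale difference sequences, normalized to have variance one and, after a shift of the filtration, adapted to $\mathcal F_t$. Skorokhod's construction assigns measurably to each centered law with finite variance the law of a stopped Wiener path. The terminal value of the path has the given law, and its mean duration is the variance.

Apply this to the conditional law of $e_t$ given $\mathcal F_{t-1}$. Using additional i.i.d. uniform variables, draw the $t$th path conditionally on its terminal value being $e_t$. The durations $\tau_t$ are stationary and ergodic with mean one. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the uniform variables up to time $t$. The concatenation of the paths with indices $s+1,s+2,\dots$ is then a Wiener process independent of $\mathcal G_s$.

For $J=(s,s+m]$, concatenate the paths with indices in $J$, continue with an auxiliary independent Wiener process, and rescale time by $m$ and space by $\sqrt m$. This gives a Wiener process $W_J$ with
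$$S_J^e=W_J\circ\tau_J,\qquad\tau_J(u)=m^{-1}\sum_{s<t\le s+mu}\tau_t.$$
It is independent of $\mathcal G_s$ together with the processes $W_{J'}$ of all intervals $J'$ to the left of $J$. For $e=d$, (3.4), Doob's inequality and the ergodic theorem yield, on letting first $|J|$ and then $p$ tend to infinity,
$$\|S_J-W_J\|\xrightarrow{P}0\quad\text{as }|J|\to\infty.\tag{3.6}$$

For $\ell\ge1$ we need two further seminorms,
$$\Lambda_\ell(x)=\ell^{-1/2}\sup\sum_r|x(v_r)-x(u_r)|,\qquad K_\ell(x)=\inf_h\{\ell^{1/2}\|x-h\|+\ell^{-1/2}|h|_H\}.$$
The supremum is over families of at most $\ell$ nonoverlapping intervals $[u_r,v_r]\subset[0,1]$. If $x(0)=0$, then $\|x\|\le\ell^{1/2}\Lambda_\ell(x)$.

We will use the following observation twice. Suppose that $Z(y)\ge0$ is nondecreasing in $y$, $\|Z(y)\|_4\le C\sqrt y$, and $a\ge0$ satisfies $P\{a>y\}\le1/y$. Then, whatever the dependence between $Z$ and $a$,
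$$EZ(a)\le EZ(1)+\sum_{k\ge1}\|Z(4^k)\|_4P\{a>4^{k-1}\}^{3/4}\le C'.\tag{3.7}$$

**Lemma 3.2.** *Let $z$ be a sum of stationary martingale difference sequences as above, whose $L^2$ norms add up to $\theta$. If $\ell_j\ge1$ and $\sum_je^{-\ell_j}\le1$, then for any positive integers $m_j$,*
$$E\sup_j\Lambda_{\ell_j}(S^z_{I_{m_j}})\le C\theta,$$
*where $C$ is an absolute constant.*

*Proof.* By subadditivity it suffices to treat one sequence of variance one. The signed sums of indicators of at most $\ell$ nonoverlapping intervals can be covered by $(C/\gamma)^{C\ell}$ balls of radius $\gamma$ in $L^2[0,1]$. To see this, round the ordered endpoints to a grid of mesh $c\gamma^2/\ell$.

Dudley's bound gives $E\Lambda_\ell(W)\le C$. Since $\Lambda_\ell(h)\le\ell^{-1/2}|h|_H$, concentration gives $P\{\Lambda_\ell(W)>C+y\}\le e^{-\ell y^2/2}$. By a union bound and scaling, $Z(y)=\sup_j\Lambda_{\ell_j}(W_{I_{m_j}}(y\,\cdot))$ satisfies $\|Z(y)\|_4\le C\sqrt y$.

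The supremum in the lemma is at most $Z(a)$ with $a=\sup_m\tau_{I_m}(1)$. The maximal ergodic theorem and (3.7) complete the proof. □

Let $U_m$ denote either $Y(I_m)/\lambda$ for all $m$, or $\kappa/Y(I_m)$ for all $m$. Let $D_j=[2^j,2^{j+1})$.

**Proposition 3.1.** *For every $\eta>0$ there are $j_0$ and $\eta'>0$ such that, whenever $\ell_j\in(0,\infty]$ and $\sum_{j\ge j_0}e^{-\ell_j}\le\eta'$,*
$$P\{U_m\le e^\eta\ell_j^{1/2}\text{ for all }m\in D_j,\ j\ge j_0\}\ge1-\eta.$$

*Proof.* We argue along an arbitrary sequence of choices for which $j_0\to\infty$ and $\sum_{j\ge j_0}e^{-\ell_j}\to0$. Replacing $\ell_j$ by $\min(\ell_j,2\log j)$, we may assume $\ell_j\le2\log j$. Note that $\inf_j\ell_j\to\infty$. We use the embedding of $d$ and put $J_j=I_{2^{j+1}}$.

*Step 1: large values.* We first show that
$$\sup_j\ell_j^{-1/2}\|S_{J_j}-W_{J_j}\|\xrightarrow{P}0.\tag{3.8}$$
In (3.4) the contribution of $z$ is small for large $p$, by Lemma 3.2. That of $g$ vanishes because $\max_{|t|\le m}|g_t|=o(\sqrt m)$ a.s. The ergodic theorem gives $\sup_j\|\tau_{J_j}-\mathrm{id}\|\to0$ a.s.

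Let $\omega(\gamma)$ be the modulus of continuity of $W$ on $[0,2]$. For any $\gamma'>0$ and small enough $\gamma$, concentration gives $P\{\omega(\gamma)>\gamma'\sqrt\ell\}\le e^{-\ell}$ for all $\ell\ge1$. A union bound proves (3.8).

For $m\in D_j$, the interval $I_m$ is an initial or terminal piece of $J_j$ of relative length at least $1/2$. Let $\Phi^*(x)$ be the supremum of $\Phi$ over the Brownian rescalings of the increments of $x$ on such pieces. Then $\Phi^*(x)\le C\|x\|$ and $\Phi^*(h)\le\lambda|h|_H/\sqrt2$. Hence $P\{\Phi^*(W)>C+\lambda\sqrt\ell\}\le e^{-\ell}$. Together with (3.1) and (3.8), this proves the assertion for $U_m=Y(I_m)/\lambda$.

*Step 2: approximation on most short blocks.* Fix $A\ge2$ and put $b_j=\lceil A2^j/\ell_j\rceil$, so that $\inf_jb_j\to\infty$. Consider the blocks $B_{j,r}=I_{rb_j}\setminus I_{(r-1)b_j}$, $1\le r\le2^{j+1}/b_j$. Note that $2^{j+1}/b_j\le\ell_j$. We claim that
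$$\sup_j\frac1{\ell_j}\sum_r\min(1,\|S_{B_{j,r}}-W_{B_{j,r}}\|)\xrightarrow{P}0.\tag{3.9}$$
We treat the three terms of (3.4) in turn. First, $\ell_j^{-1}\sum_r\|S^z_{B_{j,r}}\|\le\Lambda_{\ell_j}(S^z_{J_j})$, so Lemma 3.2 handles $z$. Next, for any $M>0$ the square of the contribution of $g$ is at most
$$CM^2/b_j+C2^{-j}\sum_{|t|\le2^{j+1}}g_t^2\,1\{|g_t|>M\},$$
by the Cauchy–Schwarz inequality. The ergodic theorem makes this uniformly small when $M$ is large.

For $d$, fix $\gamma'>0$ and choose $0<\gamma\le\min(\gamma',1/2)$ such that
$$E\exp\{(2/\gamma')\min(1,\omega(2\gamma))\}\le e.$$
By ergodicity, coboundaries of bounded functions are dense in the centered part of $L^1$. So $\tau_t-1=f_{t-1}-f_t+y_t$ with stationary sequences $f,y$, where $f$ is bounded and $E|y_0|\le\gamma^2$.

With probability tending to one, $\sum_{t\in J_j}|y_t|\le2\gamma^2|J_j|$ for all $j\ge j_0$. In that case, for every $j$, all but at most $2\gamma\ell_j$ blocks satisfy $\|\tau_{B_{j,r}}-\mathrm{id}\|\le2\gamma$. On these blocks $\|S^d_{B_{j,r}}-W_{B_{j,r}}\|$ is bounded by the modulus $\omega_{j,r}(2\gamma)$ of $W_{B_{j,r}}$. For fixed $j$ these moduli are independent, so
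$$P\Big\{\sum_r\min(1,\omega_{j,r}(2\gamma))>\gamma'\ell_j\Big\}\le e^{-\ell_j}.$$
This proves (3.9).

*Step 3: small values.* For $m\in D_j$ let $q=\lfloor m/b_j\rfloor$. Eventually $\ell_j/(2A)\le q\le2\ell_j/A$.

The value of $F^2$ at a function is at least the sum of its values at the restrictions to nonoverlapping subintervals, weighted by their lengths. This is clear for $i=1,2$, and it is the decomposition of variance for $i=3$. On $B_{j,r}$, the unnormalized CUSUM of $I_m$ divided by $\sqrt{b_j}$ equals $S_{B_{j,r}}$ plus an affine function, up to an error of at most $|\bar X_{I_m}|/\sqrt{b_j}$. Put $Z_{j,r}=\min(\Psi^2(W_{B_{j,r}}),1)$. By (3.9), uniformly in $j$ and $m$,
$$Y^2(I_m)\ge(q+1)^{-2}\Big(\sum_{r\le q}Z_{j,r}-o_P(1)\,\ell_j\Big).\tag{3.10}$$

Fix $0<\gamma<1$ and take $\sqrt s=\ell_j/(\kappa q)\ge A/(2\kappa)$. If $A$ is large, (3.3) and Markov's inequality give
$$P\Big\{\sum_{r\le q}Z_{j,r}\le(1-\gamma)\frac{\kappa^2q^2}{\ell_j}\Big\}\le\exp\{(1-\gamma)\ell_j-(2-\gamma/2)\ell_j\}=e^{-(1+\gamma/2)\ell_j}.$$
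The sum of these bounds over $q\le\ell_j$ and $j\ge j_0$ tends to zero. Since $q^2/\ell_j\ge\ell_j/(4A^2)$, (3.10) yields $Y^2(I_m)\ge(1-\gamma-o_P(1))\kappa^2/\ell_j$ uniformly. As $\gamma$ is arbitrary, the proof is complete. □

For the converse we must show that small denominators actually occur, and this needs an approximation with a rate. The next lemma supplies one at all but a few scales.

**Lemma 3.3.** *Let $e$ be an embedded martingale difference sequence of variance one, and let $\ell$ exceed a large absolute constant. Let $J_1,\dots,J_N$ be intervals with left endpoints $s_j$ such that $\ell^{27}\le N\le e^\ell$, $|J_1|\ge\ell^7$ and $|J_{j+1}|\ge2|J_j|$. Then there are $\mathcal G_{s_j}$-measurable $a_j\ge0$ with $Ea_j=1$ and*
$$\sum_{j\le N}P\{a_j\le\ell,\ \|S^e_{J_j}-W_{J_j}(a_j\,\cdot)\|>1/\ell\}\le\ell^{26}.\tag{3.11}$$
*Moreover, with an absolute constant $C$,*
$$N^{-1}\sum_{j\le N}EK_\ell(S^e_{J_j})\le C.\tag{3.12}$$

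*Proof.* Choose powers of two $Q$ and $b_j$ with $\ell^6\le Q<2\ell^6$ and $|J_j|\le Qb_j<2|J_j|$. The $b_j$ are distinct. For $0\le r<2Q$, let $a_{j,r}$ be the average of $\tau_t$ over $(s_j+(r-1)b_j,s_j+rb_j]$. Let $\bar a_j$ be the mean of these $2Q$ averages, and put
$$a_j=a_{j,0},\qquad\rho_j=\bar a_j^{1/2}-\frac1{2Q}\sum_ra_{j,r}^{1/2}\ge0.$$

By concavity and stationarity, $\varphi(m)=E(m^{-1}\sum_{1\le t\le m}\tau_t)^{1/2}$ is nondecreasing along powers of two and is at most one. Therefore
$$\sum_jE\rho_j=\sum_j\{\varphi(2Qb_j)-\varphi(b_j)\}\le\log_2(2Q),$$
and $\sum_jP\{\rho_j>Q^{-4}\}\le\ell^{25}$.

Suppose that $\rho_j\le Q^{-4}$ and $a_j\le\ell$. The identity
$$\sum_r(a_{j,r}^{1/2}-\bar a_j^{1/2})^2=4Q\bar a_j^{1/2}\rho_j$$
gives first $\bar a_j\le4\ell$ and then $\max_r|a_{j,r}-a_j|\le C\ell/Q$. Hence
$$\sup_u|\tau_{J_j}(u)-a_ju|\le C\ell/Q\le\ell^{-4}.$$
The modulus of continuity of $W$ on $[0,\ell+1]$ at distance $\ell^{-4}$ exceeds $1/\ell$ with probability at most $C\ell^5e^{-c\ell^2}$. Since $N\le e^\ell$, (3.11) follows.

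The bound $P\{\|W\|\le\ell^{-1/2}\}\ge e^{-C\ell}$ and the Gaussian isoperimetric inequality give $P\{K_\ell(W)>C+y\}\le e^{-\ell y^2/2}$. Also, $K_\ell(W(y\,\cdot))$ is nondecreasing in $y$. So (3.7) gives $EK_\ell(W_{J_j}(a_j\,\cdot))\le C$.

We have $K_\ell(S^e_{J_j})\le K_\ell(W_{J_j}(a_j\,\cdot))+1$ outside events whose probabilities have average at most $2/\ell$. On those events we use $K_\ell(x)\le\ell^{1/2}\|x\|$, together with the inequalities of Cauchy–Schwarz and Doob. Their average contribution is at most $2\ell^{1/2}(2/\ell)^{1/2}$. This proves (3.12). □

**Proposition 3.2.** *For every $\eta>0$ there is $N_0$ such that, for $N\ge N_0$ and any positive integers $m_1,\dots,m_N$ with $m_{j+1}\ge2m_j$,*
$$P\Big\{\max_{j\le N}U_{m_j}\ge e^{-\eta}(\log N)^{1/2}\Big\}\ge1-\eta.$$

*Proof.* We argue along an arbitrary sequence of choices with $N\to\infty$, and put $\ell=\log N$.

*Step 1: selection of scales.* Keep only the indices divisible by $\lceil\ell\rceil$. Split them into $\lceil\ell^3\rceil$ consecutive groups of equal size, discarding any remainder. Since $\sum\theta_l<\infty$, one of the groups, relabelled $p=m_0<\dots<m_{N'}=q$, satisfies
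$$N'\ge N/\ell^5,\qquad p\to\infty,\qquad m_j\ge2^\ell m_{j-1},\qquad\sum_{p<l\le q}\theta_l\le C\ell^{-3}.$$
The intervals $J_j=I_{m_j}\setminus I_{m_{j-1}}$, $1\le j\le N'$, are disjoint and satisfy the conditions of Lemma 3.3.

By Lemma 3.2, $\max_{0\le j\le N'}\|S_{I_{m_j}}\|=O_P(\sqrt\ell)$. Hence the unnormalized CUSUM of $I_{m_j}$ differs from that of $J_j$, extended by zeros, by $O_P((\ell2^{-\ell}m_j)^{1/2})$, uniformly in $j$. Extension by zeros does not change $F_1$ or $F_2$. It changes $F_3$ by at most $C2^{-\ell/2}$ times the supremum norm. With (3.1) we get
$$\max_j|Y(I_{m_j})-\Phi(S_{J_j})|=o_P(1/\ell).\tag{3.13}$$

*Step 2: approximation.* We use the first decomposition in (3.4). Lemma 3.2 shows that the terms with $p<l\le q$ contribute $O_P(\ell^{-5/2})$ to $S_{J_j}$, uniformly in $j$.

Put $g^*=\max_{0\le t\le p}|g_t|$. By (3.5) and the geometric growth of $|J_j|$, the expected number of $j$ for which $g$ contributes more than $2/\ell$ is at most
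$$\sum_j\frac{2|J_j|}pP\{\ell^2g^{*2}>|J_j|\}\le\frac{4\ell^2Eg^{*2}}p\le C\ell^2.$$

Let $f_j$ be the contribution to $S_{J_j}$ of the terms with $l>q$. It is $\mathcal F_{s_j}$-measurable because $|J_j|\le q$. Applying (3.12) to each nonzero $e^{(l)}$, we get
$$\frac1{N'}\sum_jEK_\ell(f_j)\le C\sum_{l>q}\theta_l\to0.\tag{3.14}$$

Finally, apply Lemma 3.3 to $d^{(p)}/\sigma_p$, where $\sigma_p=\|d_0^{(p)}\|_2\to1$. From now on $W_{J_j}$ and $a_j$ refer to this embedding. Put $x_j=\sigma_pW_{J_j}(a_j\,\cdot)+f_j$. By (3.11), (3.13) and the bounds just given, with probability tending to one,
$$|Y(I_{m_j})-\Phi(x_j)|\le C/\ell\quad\text{for all but at most $\ell^{27}$ indices $j$}.\tag{3.15}$$

Now let $j$ be uniform on $\{1,\dots,N'\}$ and independent of everything else. The central limit theorem for $d$, the convergence $d_0^{(p)}\to d_0$ in $L^2$ and (3.11) show that $W_{J_j}(a_j)$ is asymptotically standard normal. Since $a_j$ and $W_{J_j}$ are independent, $Ee^{-t^2a_j/2}\to e^{-t^2/2}$ for all $t$. Thus $a_j\to1$ in probability.

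In view of (3.14), there is a sequence $\gamma=\gamma_N\to0$ such that, with probability tending to one, at least half of the indices are *favourable*, meaning that
$$|\sigma_p^2a_j-1|<\gamma\quad\text{and}\quad K_\ell(f_j)<\gamma.$$

*Step 3: conditional probabilities.* Visit the intervals $J_j$ from left to right. On reaching $J_j$, condition on $\mathcal G_{s_j}$ and the earlier auxiliary processes. This fixes $a=\sigma_p^2a_j$ and $f_j$, and $x_j$ is conditionally distributed as $\sqrt aW+f_j$.

If $j$ is favourable, there is $h$ with $\|f_j-h\|\le\gamma/\sqrt\ell$ and $|h|_H\le\gamma\sqrt\ell$. The Cameron–Martin formula, symmetry and (3.2) bound the conditional probability of $\{\Phi(x_j)\le e^{\eta/2}\kappa/\sqrt\ell\}$ from below by
$$e^{-\gamma^2\ell/(2a)}P\Big\{\xi\le\frac{e^{\eta/2}\kappa-4\gamma}{\sqrt{a\ell}}\Big\}=\exp\{-(e^{-\eta}+o(1))\ell\}.$$
Also, $2\Phi(x)\le\Phi(x+f_j)+\Phi(-x+f_j)$. So the conditional probability of $\{\Phi(x_j)\ge e^{-\eta/2}\lambda\sqrt\ell\}$ is at least
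$$\tfrac12P\{\sqrt a\,\xi\ge e^{-\eta/2}\lambda\sqrt\ell\}=\exp\{-(e^{-\eta}+o(1))\ell\}.$$
Let $\pi_N$ be a common nonrandom lower bound of this form.

Call $j$ a *success* if it is favourable and the event corresponding to our choice of $U$ occurs. As the intervals are visited,
$$\exp\{(\pi_N/2)\,\#\text{favourable indices}-\#\text{successes}\}$$
is a supermartingale. Hence, with probability tending to one, there are at least $\pi_NN'/8\ge N^{1-e^{-\eta}-o(1)}$ successes. This number exceeds $\ell^{27}$, so some success satisfies the inequality in (3.15). Since $1/\ell=o(\ell^{-1/2})$, the proposition follows. □

Both propositions also hold for the Brownian analogue $U^W_m$, with real $m>0$, with $j\in\mathbb Z$, and without the restriction $j\ge j_0$. For finitely many scales this follows from (3.6), on multiplying all lengths by $2^s$ and letting $s\to\infty$. Infinitely many scales in Proposition 3.1 are reached by monotone convergence.

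**Lemma 3.4.** *For every $\eta>0$ there are $N$ and $j_0$ with the following property. For any finitely supported weights $v_m\ge0$, $m\ge2^{j_0}$, there are a number $c\ge0$ and a union $\mathcal A$ of at most $N$ of the sets $D_j$, each meeting the support, such that with probability at least $1-\eta$,*
$$e^{-\eta}\max_mv_mU_m\le\max\Big(c,\max_{m\in\mathcal A}v_mU_m\Big)\le e^\eta\max_mv_mU_m.$$
*The same holds for $U^W$, with the same $c$ and $\mathcal A$.*

*Proof.* Arrange the positive numbers among $\max_{m\in D_j}v_m$ as $v_{(1)}\ge v_{(2)}\ge\cdots$. Let $\mathcal A$ be the union of the sets $D_j$ of rank at most $N$. Let $c=\max_{r>N}v_{(r)}(\log r)^{1/2}$, with $c=0$ if there is no such $r$.

Apply Proposition 3.1 with tolerance $\eta/2$. Give the set of rank $r>N$ the level $e^\eta\log r$, and give all other sets the level $\infty$. For large $N$ we get $\max_{m\notin\mathcal A}v_mU_m\le e^\eta c$ with probability at least $1-\eta/2$.

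If $c>0$, take $r$ attaining it. Among the first $r$ sets $D_j$, at least $r/2$ have indices of the same parity. Apply Proposition 3.2 to points of maximal weight in these sets. For large $N$ it gives $\max_mv_mU_m\ge e^{-\eta}c$ with probability at least $1-\eta/2$. □

**Lemma 3.5.** *Uniformly over finitely supported $v\ge0$ on $(0,1)$,*
$$P\Big\{e^{-\gamma}\le\max_tv(t)R(t)\le e^\gamma\Big\}\to0\quad\text{as }\gamma\to0.$$
*The same is true with $1/R$ in place of $R$.*

*Proof.* The last assertion follows by time reversal. For the first, it suffices to consider separately the maxima over $(0,\delta]$, $[\delta,1-\delta]$ and $[1-\delta,1)$.

In the first maximum, replace all denominators by $Y^W((\delta,1])$. This changes its logarithm by at most a random variable that does not depend on $v$ and tends to zero as $\delta\to0$. The new denominator is independent of the numerators and has the continuous law of $\xi$. Hence the first maximum has uniformly small probability of lying in $[e^{-\gamma},e^\gamma]$ when $\delta$ and $\gamma$ are small. The third maximum is treated in the same way.

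Now fix $\delta$, and suppose that the assertion fails for the middle maximum along $v_n$ and $\gamma_n\to0$. Since $R$ is a.s. positive and continuous, the $v_n$ are uniformly bounded on $[\delta,1-\delta]$. Along a subsequence, the sets $\{(t,v_n(t)):\delta\le t\le1-\delta,\ v_n(t)>0\}$ converge in the Hausdorff metric to a compact set $\Gamma$. Then $M=\max_{(t,v)\in\Gamma}vR(t)$ satisfies $P\{M=1\}>0$. We show that this is impossible.

Fix a countable set of nonzero functions $h$ with $|h|_H<\infty$ that is uniformly dense among the continuous paths starting at zero. Let $x$ be a path that is affine on no interval and has $M(x)=1$, attained at $(t,v)$. Let $Y'$ and $Y''$ be the seminorms forming the numerator and the denominator of $R(t)$. Any $h$ close enough to $x(\min(\cdot,t))$ satisfies
$$Y'(h-x)\le Y'(x)/3,\qquad Y''(h)\le Y''(x)/3.$$
It follows that $M(x+sh)\ge(1+2s/3)/(1+s/3)>1$ for all $s>0$.

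So the measurable set of those $x$ for which a given $h$ has this property meets each line parallel to $h$ at most once. Write $W$ as a normal multiple of $h$ plus an independent process. Fubini's theorem shows that this set is null. There are only countably many $h$, so $P\{M=1\}=0$. □

*Proof of Theorem 1.1.* Take any sequence of boundaries. With probability tending to one, $Y((0,r_n])$ and $Y((n-r_n,n])$ are positive, and then so are all numerators and denominators involved. We may therefore assume that every $\beta_k$ is positive. The first event in the theorem is then $\{M_n\le1\}$, where
$$M_n=\max_{r_n\le k\le n-r_n}\max\{R_n(k)/\beta_k,\ \alpha_k/R_n(k)\}.$$
Define $M_n^W$ in the same way from a Wiener process on $[0,n]$.

Fix $\eta>0$. By (3.6) there is $\delta<1/8$ such that, for large $n$ and with probability at least $1-\eta$, all $Y((0,m])$ and $Y((n-m,n])$ with $(1-\delta)n\le m\le n$ are within a factor $e^\eta$ of $Y((0,n])$. Substitute $Y((0,n])$ for them in the terms with $k<\delta n$ or $k>n-\delta n$. These terms then form four maxima of the type in Lemma 3.4, each multiplied by $Y((0,n])^{\pm1}$.

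Replace the four maxima as in that lemma, leave the middle terms unchanged, and call the result $\widetilde M_n$. With probability at least $1-5\eta$, it is within a factor $e^{2\eta}$ of $M_n$. The same holds for the Brownian version $\widetilde M_n^W$, with the same constants and the same sets $D_j$.

Cut $(0,n]$ at the points $2^{j+1}$ for the sets $D_j$ selected at the left end, and at the points $n-2^{j+1}$ for those selected at the right end. There are at most $4N+1$ pieces, and their lengths tend to infinity. The processes $W_J$ of these pieces in (3.6) are independent. Rescaled and concatenated, they form a Wiener process on $[0,n]$, from which we compute $\widetilde M_n^W$.

By (3.6), every value of $Y$ occurring in $\widetilde M_n$ differs from its Brownian counterpart by $o_P(1)$, uniformly. By scaling, the Brownian values are bounded away from zero in probability, since only boundedly many dyadic scales occur. Thus $\widetilde M_n=(1+o_P(1))\widetilde M_n^W$. Consequently
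$$P\{M_n^W\le e^{-5\eta}\}-10\eta-o(1)\le P\{M_n\le1\}\le P\{M_n^W\le e^{5\eta}\}+10\eta+o(1).$$
Now let $\eta\to0$ and use Lemma 3.5. □

*Proof of Theorem 1.2.* Put $M=\sup_{0<t<1}w(t)R(t)$. The variables $Y^W((t,1])$, $t\le1/2$, and $Y^W((0,t])$, $t\ge1/2$, are a.s. bounded and bounded away from zero.

If (1.4) holds, apply the Brownian version of Proposition 3.1 with level $c/w_j^2$ on $[2^{-j-1},2^{-j})$ for all sufficiently large $j$. This shows that $M<\infty$ a.s.

If (1.4) fails, then for every $c$ there are arbitrarily large $N$ such that $w_j^2\ge c/\log N$ for at least $N$ indices $j$. Otherwise, arranging the $w_j$ in decreasing order would give (1.4) with $2c$. At least $N/4$ of the corresponding maximizing points lie at the same end of $(0,1)$ and have indices of the same parity. Apply Proposition 3.2 to these points. Since $c$ is arbitrary, $M=\infty$ a.s.

If $r_n\to\infty$ and $r_n/n\to0$, continuity gives $\max_{r_n\le k\le n-r_n}w(k/n)R(k/n)\to M$ a.s. By Theorem 1.1, the corresponding maximum of $w(k/n)R_n(k)$ converges to $M$ in distribution on $[0,\infty]$. This proves the divergence when (1.4) fails.

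If (1.4) holds, then $w$ tends to zero at both endpoints. For each fixed $k$, both $R_n(k)$ and $R_n(n-k)$ are $O_P(1)$, by stationarity and (3.6). So the terms outside $[r_n,n-r_n]$ contribute $o_P(1)$ if $r_n\to\infty$ slowly enough. □

*Proof of Theorem 1.3.* For fixed $0<\delta<1/2$, omitting those $m$ with $Y(I_m)=0$, we have
$$(\log\log n)^{-1/2}\max_{m\le\delta n}U_m\xrightarrow{P}1.\tag{3.16}$$
The upper bound follows from Proposition 3.1 with $\ell_j=e^\eta\log\log n$ for $j\le\log_2n$ and $\ell_j=\infty$ otherwise, since the terms with $m<2^{j_0}$ are $O_P(1)$. The lower bound follows from Proposition 3.2, applied to the powers of two between $\sqrt n$ and $\delta n$. With probability tending to one, none of these is omitted.

The terms with $\delta n\le k\le n-\delta n$ are uniformly $O_P(1)$. In the other terms, replace the value of $Y$ on the longer subsample by $Y_n=Y((0,n])$, as in the proof of Theorem 1.1. By (3.16), the normalized maxima of $R_n$ at the left and right ends become $\lambda/Y_n$ and $Y_n/\kappa$, up to $o_P(1)$. For $1/R_n$ the two values are interchanged. Since $Y_n\xrightarrow{\mathcal D}\xi$, it remains to let $\delta\to0$. □

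*Proof of Theorem 1.4.* Suppose that $k^*\le n/2$, and take $k=k^*+\lceil k^*/2\rceil$. Of the $k$ values of the unnormalized CUSUM of $\mu_1,\dots,\mu_k$, more than half form an arithmetic progression with $k^*+1$ terms and difference at least $|\Delta_n|/3$ in absolute value. Since $F_1,F_2\ge F_3$ and the errors contribute $O_P(1)$,
$$Y((0,k])\ge c\sqrt{k^*}\,|\Delta_n|-O_P(1).$$
There is no change in $(k,n]$ and $n-k\to\infty$, so $Y((k,n])\xrightarrow{\mathcal D}\xi$. Hence $R_n(k)/(\log\log n)^{1/2}\xrightarrow{P}\infty$. If $k^*>n/2$, interchange the two ends and use $1/R_n$. □

*Proof of Theorem 1.5.* Let $U$ be a uniformly distributed 2-adic integer. The *cells of level $l$* are the integer intervals $(a,a+2^l]$ with $a\equiv U\pmod{2^l}$. For a cell $Q$ of level $l\ge1$, let $h_Q$ equal $2^{-l/2}$ on its left half, $-2^{-l/2}$ on its right half, and zero elsewhere. These functions form an orthonormal basis of $\ell^2(\mathbb Z)$. So if the $Z_Q$ are independent standard normal variables, $\sum_QZ_Qh_Q$ is Gaussian white noise.

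Put $a_1=1$ and $a_q=a_{q-1}+q^{q+1}$. For $q\ge2$ and $1\le r\le q$, consider the band of levels
$$(l_0,l_1]=(a_q-q^{r+1},\,a_q-q^r].$$
The bands are disjoint and none contains level 1. For each band, mark the cells of level $l_1$ independently with probability $q^{-1/2}$. Delete every $Q$ whose level is in the band and which is contained in one of these marked cells. Define
$$\epsilon_t=\sum_{Q\text{ not deleted}}Z_Qh_Q(t).$$
This sequence is strictly stationary. Given $U$ and the marks, it is an orthogonal projection of white noise. Hence it is centered, all its moments are finite, and $E(\sum_{s<t\le s+m}\epsilon_t)^4\le3m^2$. The last bound gives tightness in (1.1).

The probability $p_l$ of deletion at level $l$ tends to zero. At most two cells of each level contribute to a partial sum, so the deleted part of a sum of $m$ consecutive terms has variance at most
$$2\sum_lp_l\min(2^l,m^22^{-l})=o(m).$$
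Thus (1.1) holds with $\sigma=1$.

Take $n=2^{a_q}$. For each of the $q$ bands belonging to $q$, consider the event that $n$ lies in the right half of a marked cell of level $l_1$. These events are independent and have probability $q^{-1/2}/2$. So one of them occurs with probability tending to one. Choose the first such band and put $m=2^{l_1-1}$ and $k=n-m$. Then $(k,n]$ lies in the marked cell.

On this cell the levels above $l_1$ contribute a constant, which does not affect the CUSUM, and the levels in $(l_0,l_1]$ are absent. The partial sums of the remaining levels vanish at the ends of each cell of level $l_0$. Given $U$ and the marks, their maximum over such a cell is sub-Gaussian with scale $C2^{l_0/2}$, by Anderson's inequality. There are $2^{l_1-l_0}$ such cells, so
$$\sqrt m\,Y_1((k,n])=O_P\big(2^{l_0/2}(l_1-l_0)^{1/2}\big).$$
The left side is a.s. positive because level 1 is never deleted. The extra term of Remark 1.1 is $O_P(1)$ and does not change the bound.

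Since $k\ge n/2$, (1.1) shows that $(k/n)^{1/2}Y_1((0,k])$ is bounded away from zero in probability. Write $x=q^r\ge q$. The $k$th term of $V_n(\nu)$ is then at least
$$2^{-\nu(x+1)}\,2^{qx/2}\,(qx)^{-1/2}$$
times a factor that is bounded away from zero in probability. For each fixed $\nu$, this tends to infinity as $q\to\infty$, uniformly in $r$. □
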